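# Identification Exponents of Correlated Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that stores only short signatures answers a similarity query with *no* or *maybe*, and a *no* must always be correct. For independent Gaussian data and queries with a common covariance, Wu, Wang and Flierl gave a reverse water-filling formula for the smallest rate at which the probability of *maybe* vanishes. In this paper, we determine the optimal probability itself, and we allow two different covariance matrices that need not commute. Suppose that the data and the query are independent zero-mean Gaussian vectors, and that the covariance eigenvalues, the rate and the similarity threshold lie in a fixed compact subset of $(0,\infty)$. For large dimensions, we find the smallest probability of *maybe* and the largest probability of *no* up to polynomial factors. Both are governed by one explicit function of a scalar parameter. We then obtain the exact error exponent, the exact strong converse exponent and the identification rate for independent zero-mean stationary vector Gaussian processes whose spectral densities are bounded and have a nonzero product.

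## I. Introduction

Searching a large database is cheaper when most entries can be discarded on the basis of short signatures. A wrongly retained entry only costs a further check, whereas a wrongly discarded entry is lost. One therefore forbids false negatives and asks how often a signature of a given length must leave the question open.

Identification from compressed data was introduced in [1]. For finite-alphabet memoryless sources without false negatives, [2] finds the *identification rate*, above which the answer *maybe* can be made rare, and proves an exponential strong converse. For i.i.d. Gaussian sources, [3] finds this rate and the error exponent, and [4] gives finite-blocklength bounds. The converses in [3], [4] use isoperimetry on the sphere, and hence rotational invariance. Variational formulas for related isoperimetric exponents of product measures are given in [7].

For correlated Gaussian sources, [5] allocates bits among Karhunen–Loève components by means of the i.i.d. exponent. The closest work is [6]. For data and queries with the same covariance, having eigenvalues $\lambda_1,\dots,\lambda_M$, its main theorem states the identification rate as

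$$R_{\rm ID}^*=\frac1M\sum_i\log^+\frac{\lambda_i}{\tau},\qquad D=\frac2M\sum_i(\lambda_i-\tau)^+ . \tag{1}$$

It also gives a spectral version. It does not treat the probability of *maybe* on either side of this rate.

In this paper, we let the data and the query have covariance matrices $A$ and $B$ of order $n$. For $s>-1/\|A+B\|$, $s\ne0$, let $\gamma_i\ge0$ be the square roots of the eigenvalues of $s^2A(I+s(A+B))^{-1}B$. Choose $\tau$ so that $\sum_i\log^+(\gamma_i/\tau)=nR$. Put $\Lambda(0)=0$ and

$$\Lambda(s)=\frac1{2n}\log\det(I+s(A+B))-\frac{\operatorname{sgn}s}{n}\sum_i\operatorname{arsinh}\min(\gamma_i,\tau), \tag{2}$$

$$E^+=\sup_{s\ge0}\Big[\Lambda(s)-\frac{sD}2\Big],\qquad E^-=\sup_{s\le0}\Big[\Lambda(s)-\frac{sD}2\Big]. \tag{3}$$

We show that the best probabilities of *maybe* and *no* at rate $R$ and threshold $D$ are $e^{-nE^++O(\log n)}$ and $e^{-nE^-+O(\log n)}$, provided that $R$, $D$ and the eigenvalues of $A,B$ are bounded away from zero and infinity. Formula (1) corresponds to the slope of $\Lambda$ at the origin when $A=B$.

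The proofs use a change of measure in the manner of Marton [8]. The converse for $E^+$ adapts McCann's transport proof of Brunn–Minkowski-type inequalities [9]. Its main new step is a concavity property (Lemma 8), which shows that one Gaussian data law is hard for all schemes at once. The converse for $E^-$ uses the functional Santaló inequality [10], [11], whose connection to Gaussian transport and concentration appears in [12].

Section II states the problem. Section III treats multivariate Gaussian sources, and Section IV treats sources with memory. Section V compares the results with earlier ones, and Section VI concludes.

*Logarithms are natural, and $\log^+=\max(\log,0)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. All sets and maps are Borel.*

## II. Quadratic Similarity Queries

A rate-$R$ scheme consists of a signature map $T:\mathbb R^n\to\{1,\dots,\lfloor e^{nR}\rfloor\}$ and a query function $g$ with values in $\{\text{no},\text{maybe}\}$. It is *$D$-admissible* if $g(T(x),y)=\text{maybe}$ whenever $\|x-y\|^2\le nD$. The sets $T^{-1}(k)$ are its *cells*. An *erasure* is a signature for which the answer is always maybe.

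The data $X\sim N(0,A)$ and the query $Y\sim N(0,B)$ are independent, with laws $P_X,P_Y$ and densities $p_X,p_Y$. If $\mathcal M_{\mathcal C}$ is the set of queries answered maybe for the cell $\mathcal C$, then

$$\Pr\{\text{maybe}\}=\sum_{\mathcal C}P_X(\mathcal C)P_Y(\mathcal M_{\mathcal C}).$$

Let $P_n(R,D)$ be the infimum of this probability over $D$-admissible rate-$R$ schemes. For a sequence of sources, the identification rate $R^*_{\rm ID}(D)$ is the infimum of the rates with $P_n(R,D)\to0$.

## III. Identification Exponents of Multivariate Gaussian Sources

In this section we fix $L\ge1$ and assume that

$$R,\ D \text{ and all eigenvalues of } A,B \text{ lie in } [1/L,L]. \tag{4}$$

Positive constants $c,C,C_1,\dots$ depend only on $L$, and $c,C$ may change from line to line. The dimension $n$ is large in terms of $L$. Lemmas 1, 2 and 6 need only $A,B\succ0$ and $R,D>0$.

### A. A Tilted Component Model

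We weight the joint density by $e^{-s\|x-y\|^2/2}$, where $s\neq0$ and $s>-1/\|A+B\|$. For these $s$, the form $x^TA^{-1}x+y^TB^{-1}y+s\|x-y\|^2$ is positive definite. Put $J_A=A^{-1}+sI$ and $J_B=B^{-1}+sI$, and take a singular value decomposition

$$|s|J_A^{-1/2}J_B^{-1/2}=O_A\operatorname{diag}(\kappa_i)O_B^T .$$

The numbers $\kappa_i\in(0,1)$ are the canonical correlations of the weighted law. Since $J_BJ_A-s^2I=B^{-1}(I+s(A+B))A^{-1}$, we have $\gamma_i=\kappa_i/\sqrt{1-\kappa_i^2}$.

Let $\rho$ have the sign of $s$, with $0<|\rho|<1$. Define

$$\tau=\frac{|\rho|}{\sqrt{1-\rho^2}},\quad r_i=\log^+\frac{\gamma_i}\tau,\quad \bar r=\sum_i r_i,\quad \rho_i=\operatorname{sgn}(s)\min(\kappa_i,|\rho|),$$

$$F(s,\rho)=\tfrac12\log\det(I+s(A+B))-\sum_i\operatorname{artanh}\rho_i+\rho(nR-\bar r).$$

Component $i$ is *active* if $r_i>0$, and then $\rho_i=\rho$. If $\rho(s)$ is the unique value with $\bar r=nR$, then $F(s,\rho(s))=n\Lambda(s)$. We also put

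$$\sigma_i^2=\frac{1+\rho_i}{1-\kappa_i^2},\qquad t_i=\operatorname{sgn}(s)\kappa_i\sigma_i,\qquad\text{so that}\quad t_ie^{-r_i}=\frac{\rho_i}{\sqrt{1-\rho_i}}. \tag{5}$$

The components of $x$ and $y$, and their residuals about a point $m\in\mathbb R^n$, are

$$\xi_i=\frac{(O_A^TJ_A^{1/2}x)_i}{\sigma_i},\quad \eta=O_B^TJ_B^{1/2}y,\quad u_i=e^{r_i}(\xi_i-m_i),\quad v_i=\sqrt{1-\rho_i}\,(\eta_i-t_im_i).$$

Let $Q$ be the law of $(x,y,m)$ under which all $m_i,u_i,v_i$ are independent, $u$ and $v$ are standard Gaussian, and $m_i\sim N(0,1-e^{-2r_i})$. Then $\xi$ is standard Gaussian. We write $q(x)$, $q(x|m)$ and $q(y|m)$ for the densities. The conditional densities make sense for every $m\in\mathbb R^n$. A *codeword* is an $m$ that vanishes on the inactive components. Finally, define

$$\imath(x;m)=\log\frac{q(x|m)}{q(x)}=\bar r+\frac{\|\xi\|^2-\|u\|^2}2,$$

$$\delta(x,y,m)=\|x-y\|^2-\frac1s\sum_i\frac{\rho_i}{1-\rho_i}(u_i-v_i)^2\ \le\ \|x-y\|^2 .$$

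**Lemma 1.** *The function $\delta$ is a function of $(x,m)$ plus a function of $(y,m)$. For all $x,y,m$,*

$$\log\frac{p_X(x)p_Y(y)}{q(x)q(y|m)}=\frac s2\delta-F+\rho(nR-\bar r)-\frac12\sum_i\rho_i(\xi_i^2-u_i^2). \tag{6}$$

*If $m$ is a codeword, the right side equals $\frac s2\delta-F-\rho(\imath-nR)$.*

*Proof.* Completing the square gives

$$x^TA^{-1}x+y^TB^{-1}y+s\|x-y\|^2=\sum_i\big[(1+\rho_i)\xi_i^2+(\eta_i-t_i\xi_i)^2\big]. \tag{7}$$

By (5),

$$(\eta_i-t_i\xi_i)^2=\frac{(v_i-\rho_iu_i)^2}{1-\rho_i}=v_i^2-\rho_iu_i^2+\frac{\rho_i}{1-\rho_i}(u_i-v_i)^2 .$$

Hence

$$x^TA^{-1}x+y^TB^{-1}y+s\delta=\|\xi\|^2+\|v\|^2+\sum_i\rho_i(\xi_i^2-u_i^2), \tag{8}$$

which proves the first claim.

The function $\det(I+s(A+B))^{1/2}p_Xp_Ye^{-s\|x-y\|^2/2}$ is a probability density. By (7), its normalizing constant in the coordinates $(\xi,\eta)$ is $(2\pi)^{-n}\prod_i\sqrt{1+\rho_i}$. That of $q(x)q(y|m)$ is $(2\pi)^{-n}\prod_i\sqrt{1-\rho_i}$. Together with (8), this gives (6). For a codeword, $u_i=\xi_i$ whenever $\rho_i\ne\rho$, which gives the last claim. ∎

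**Lemma 2.** *The function $F$ is continuously differentiable, with $\partial_\rho F=nR-\bar r$ and $\partial_sF=\frac12\mathbb E_Q\delta\ge0$.*

*Proof.* By Lemma 1, $\mathbb E_Q\delta$ is unchanged if we couple the residuals by $u=v$. Then $\delta=\|x-y\|^2$, the pairs $(\xi_i,\eta_i)$ are independent, and (5) gives

$$\mathbb E\eta_i^2=t_i^2+1+\rho_i=\sigma_i^2,\qquad \mathbb E[t_i\xi_i\eta_i]=t_i^2+\rho_i=\sigma_i^2-1. \tag{9}$$

Let $w_i=(O_A^TJ_A^{-1}O_A+O_B^TJ_B^{-1}O_B)_{ii}$. As $s\,x^Ty=\sum_it_i\xi_i\eta_i$,

$$0\le\mathbb E_Q\delta=\sum_i\big[\sigma_i^2w_i-2(\sigma_i^2-1)/s\big].$$

Next write $F=\frac12\log\det(AJ_ABJ_B)+\sum_i\psi(\kappa_i,\rho)+\rho nR$, where

$$\psi(\kappa_i,\rho)=\tfrac12\log(1-\kappa_i^2)-\operatorname{artanh}\rho_i-\rho r_i .$$

In both the active and the inactive case, $\partial_\rho\psi=-r_i$ and $\kappa_i\partial_\kappa\psi=1-\sigma_i^2$. These derivatives are continuous. The matrix $W=|s|J_A^{-1/2}J_B^{-1/2}$ satisfies $(O_A^T\frac{dW}{ds}O_B)_{ii}=\kappa_i(1/s-w_i/2)$. The rule for differentiating a trace function now gives

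$$\partial_sF=\sum_i\big[w_i/2+(1-\sigma_i^2)(1/s-w_i/2)\big]=\tfrac12\mathbb E_Q\delta .\qquad∎$$

It follows that $n\Lambda(s)=\min_\rho F$ for $s>0$ and $n\Lambda(s)=\max_\rho F$ for $s<0$. By the envelope theorem, $n\Lambda'(s)=\frac12\mathbb E_Q\delta$ at $\rho(s)$. In particular, $\Lambda$ is nondecreasing.

Let $\lambda_i$ be the square roots of the eigenvalues of $AB$. As $s\to0$ we have $\gamma_i/|s|\to\lambda_i$, and so

$$\Lambda(s)=\frac{sD_R}2+o(s),\qquad D_R=\frac1n\Big[\operatorname{tr}(A+B)-2\sum_i\min(\lambda_i,\tau_0)\Big], \tag{10}$$

where $\sum_i\log^+(\lambda_i/\tau_0)=nR$. Since $\Lambda(s)\le\frac12\log(1+2Ls)$ for $s\ge0$, we have $E^+\le C$, and $E^+$ is attained at some $s_*\in[0,C]$.

### B. $D$-admissible Schemes

We first show that a Gaussian quadratic lies near its mean with at least polynomial probability.

**Lemma 3.** *Let $Z$ be a zero-mean Gaussian vector. Let $f$ be a real polynomial of degree at most two, or a pair of quadratic forms. If $f_0=f-\mathbb Ef(Z)$ satisfies $\mathbb E\|f_0(Z)\|^2\le w^2$ with $w\ge1$, then $\Pr\{\|f_0(Z)\|\le1\}\ge c_0w^{-C_0}$ for absolute constants $c_0,C_0>0$.*

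*Proof.* A nonzero centered Gaussian polynomial $h$ of degree at most two satisfies $\mathbb Eh^4\le81(\mathbb Eh^2)^2$ [13, Theorem 5.10]. Hölder's inequality gives $\mathbb Eh^+=\frac12\mathbb E|h|\ge(\mathbb Eh^2)^{1/2}/18$. Thus $\Pr\{h>0\}\ge p:=1/324$.

Take independent copies $Z_1,\dots,Z_k$, with $k\ge3$. Suppose that $0$ is outside the convex hull of the points $f_0(Z_j)$. If $f_0(Z)$ is confined to a line, all these points lie on one side of $0$. Otherwise, for some $j$, none lies strictly to the left of the directed line from $0$ through $f_0(Z_j)$. In both cases the probability is at most $k(1-p)^{k-1}$. Fix $k$ so that this is at most $1/2$.

For a unit vector $\omega\in\mathbb R^k$, the vector $Z_\omega=\sum_j\omega_jZ_j$ has the law of $Z$. The range of $\omega\mapsto f_0(Z_\omega)$ is convex. For one polynomial this follows from connectedness. For a pair it is Brickman's theorem [14]: two quadratic forms map the unit sphere of $\mathbb R^k$, $k\ge3$, onto a convex set. So the map has a zero with probability at least $1/2$.

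With probability at least $3/4$, its $L^2$ norm on the sphere is at most $2w$. Since it lies in a fixed finite-dimensional space of functions, its Lipschitz constant is then $O(w)$. Thus, with probability at least $1/4$, we have $\|f_0(Z_\omega)\|\le1$ on a cap of radius of order $1/w$. Averaging over $\omega$ completes the proof. ∎

**Lemma 4.** *We have $P_n(R,D)\le n^Ce^{-nE^+}$.*

*Proof.* We may assume $s_*>0$, and we take $s=s_*$. Then $\gamma_i/s\in[c,C]$ and $\sigma_i\in[1,C]$ for every $\rho$. Erase $x$ if $\|x\|^2>C_1n$, where $C_1$ makes this event have probability at most $e^{-nE^+}$. For all other $x$, both $\|\xi\|^2$ and $|\log(q(x)/p_X(x))|$ are at most $Cn$.

The encoder adapts $\rho$ to $x$. A Gaussian computation gives

$$\mathbb E_Q[\imath\mid x]=\sum_i\big[r_i+\tfrac12(1-e^{-2r_i})(\xi_i^2-1)\big].$$

This is $Cn$-Lipschitz in $\log\tau$. It vanishes at $\tau=\max\gamma_i$ and exceeds $nR$ at $\tau=e^{-R-1}\min\gamma_i$. Put $\ell=nR-C_2\log n$, with $C_2$ chosen below. There is therefore a fixed grid of at most $Cn$ values of $\rho$ such that each unerased $x$ has $|\mathbb E_Q[\imath|x]-\ell|\le1$ at some grid value. The encoder selects the first such value.

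Given $x$, the $u_i$ are independent $N(e^{-r_i}\xi_i,1-e^{-2r_i})$, so $\imath$ has variance at most $Cn$. Lemma 3 gives $Q\{|\imath-\ell|\le2\mid x\}\ge n^{-C_3}$, with $C_3$ independent of $C_2$. The conditional law of $m$ has density $e^\imath$ with respect to its marginal. Hence a codeword drawn from the marginal satisfies $\imath\ge\ell-2$ with probability at least $n^{-C_3}e^{-\ell-2}$.

Draw $\lceil n^{C_3+2}e^\ell\rceil$ codewords for each grid value. The signature consists of $\rho$, the index of a codeword $m$ with $\imath\ge\ell-2$, and $j=\lceil\log(q(x)/p_X(x))\rceil$. If there is no such codeword, $x$ is erased. For some choice of codebooks this has probability at most $e^{-cn^2}$. With $C_2=C_3+5$, there are at most $e^{nR}$ signatures.

For an unerased entry, answer maybe if and only if

$$\log\frac{p_Y(y)}{q(y|m)}\le j-nE^++C_2\log n+2.$$

This rule is admissible by Lemma 1, because $\delta\le\|x-y\|^2$ and $F\ge n\Lambda(s)$. Its maybe-set has $P_Y$-probability at most $n^Ce^{j-nE^+}$. Finally, the mean of $e^j$ over unerased entries is at most $e\sum_\rho\mathbb E[q(X)/p_X(X)]\le Cn$. ∎

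**Lemma 5.** *We have $1-P_n(R,D)\ge n^{-C}e^{-nE^-}$.*

*Proof.* Let $H(D)$ be the supremum of $F(s,\rho)-snD/2$ over $-1/\|A+B\|<s<0$ and $-1+1/n\le\rho<0$. Then $H(D)\le nE^-$, and $H$ is $Cn$-Lipschitz. Letting $\rho\to0$ and taking $s$ near $0$ shows that $H(3L)>0$. We can thus choose $D'\in[D+3/n,3L]$ with $0<H(D')\le nE^-+C$.

We check that $H(D')$ is attained. Values of $s$ near $0$ are excluded because $F\le n\Lambda(s)\le0$. At the other end of the interval, $\max\kappa_i\to1$. There $F\to-\infty$ uniformly in $\rho$, because for fixed $n$

$$\psi(\kappa,\rho)\le\psi(\kappa,-1+1/n)\le\tfrac1{2n}\log(1-\kappa^2)+O(1).$$

For $s$ in the remaining compact interval, $\partial_\rho F<0$ near $\rho=0$.

Fix a maximizer. By Lemma 2, $\mathbb E_Q\delta=nD'$ and $\bar r\ge nR$, with equality unless $\rho=-1+1/n$. Taking means in (8) gives $\mathbb E_Q[x^TA^{-1}x+y^TB^{-1}y]\le Cn$. Hence $\sum_it_i^2\le\sum_i\sigma_i^2\le Cn$ and $\gamma_i^2\le Cn^2$. Since $\tau\ge1$ when $\rho=-1+1/n$, in either case

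$$(1+\rho)(\bar r-nR)\le C\log n. \tag{11}$$

We have $J_A,J_B\succeq cI$, because $\|A+B\|\ge\max(\|A\|,\|B\|)+1/L$. Thus $\rho_i/s\le C$. It follows that $\delta(x,y,m)$ and $\delta(x,0,m)$ are differences of nonnegative Gaussian quadratic forms with means at most $Cn$. Their second moments, and the variance of $\imath$, are at most $Cn^2$. By Lemma 3, Markov's inequality and the pigeonhole principle, there is an integer $j$ for which

$$\mathcal E=\{|\imath-\bar r|\le1,\ \ |\delta(x,y,m)-nD'|\le1,\ \ j\le\delta(x,0,m)<j+1\}$$

has $Q(\mathcal E)\ge n^{-C}$.

Let $\mathcal C(m)=\{x:\imath(x;m)\ge\bar r-1,\ \delta(x,0,m)\ge j\}$. If $(x,y,m)\in\mathcal E$ and $x'\in\mathcal C(m)$, then Lemma 1 gives

$$\|x'-y\|^2\ge\delta(x,y,m)+\delta(x',0,m)-\delta(x,0,m)\ge nD'-2>nD.$$

Draw $N=\lfloor e^{nR-2}\rfloor$ independent codewords $m_k$. Assign to $x$ the first $k$ with $x\in\mathcal C(m_k)$, or an erasure if there is none. Answer no exactly when $\operatorname{dist}(y,\mathcal C(m_k))^2>nD$. This scheme is admissible.

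A fixed $x$ lies in a random $\mathcal C(m)$ with probability at most $e^{1-\bar r}\le1/(2N)$. So, given $m_k$, it lies in no other such set with probability at least $1/2$. By Lemma 1, the expected probability of no is at least

$$\frac N2\,\mathbb E_Q\Big[1_{\mathcal E}\frac{p_X(x)p_Y(y)}{q(x|m)q(y|m)}\Big]=\frac{Ne^{-nR}}2\,\mathbb E_Q\big[1_{\mathcal E}\,e^{s\delta/2-F-(1+\rho)(\imath-nR)}\big].$$

By (11), this is at least $n^{-C}e^{-H(D')}$. ∎

### C. Bounds for Arbitrary Cells

We use the functional Santaló inequality in the form of [11, Theorem 2]. If $f_1,f_2\ge0$ satisfy $f_1(u)f_2(v)\le e^{-u^Tv}$ on $\mathbb R^n\times\mathbb R^n$, and $f_1$ has its barycenter at $0$, then $\int f_1\int f_2\le(2\pi)^n$.

**Lemma 6.** *Let $s<0$, $\rho=\rho(s)$, $a=|\rho|$ and $E=\Lambda(s)-sD/2$. If $\|x-y\|^2>nD$ on $\mathcal C\times\mathcal N$, then*

$$P_X(\mathcal C)P_Y(\mathcal N)\le Q(x\in\mathcal C)^{1-a}e^{-anR-nE}.$$

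*Proof.* We may assume that $\mathcal C$ is bounded and has positive measure. Regard $f_1=1_{\mathcal C}(p_X/q)^{1/a}e^{-\|\xi\|^2/2}$ as a function of $\xi$, and let $m$ be its barycenter. Put $f_2=1_{\mathcal N}(p_Y/q(\cdot|m))^{1/a}e^{-\|v\|^2/2}$.

If $|\rho_i|<a$, then $\xi_i=u_i+m_i$, and so $\xi_i^2-u_i^2\ge2m_iu_i$. Also $|\rho_i|/(1+|\rho_i|)\le a$ for all $i$. With $w_i=(1-|\rho_i|/a)m_i$, the right side of (6) on $\mathcal C\times\mathcal N$ is therefore at most

$$-nE+\frac a2\big(\|u-v\|^2+\|\xi\|^2-\|u\|^2\big)-a\,u^Tw .$$

This says that $f_1f_2\le e^{-nE/a}e^{-u^T(v+w)}$. Apply the Santaló inequality in the variables $u$ and $v+w$. Since $du=e^{nR}d\xi$,

$$\int_{\mathcal C}\Big(\frac{p_X}q\Big)^{1/a}q\,dx\ \int_{\mathcal N}\Big(\frac{p_Y}{q(\cdot|m)}\Big)^{1/a}q(y|m)\,dy\le e^{-nR-nE/a}.$$

Hölder's inequality, applied to each factor, proves the claim. ∎

For the converse to Lemma 4, we freeze the data law. From now on, $Q$ and $q$ denote the law and density of $x$ at $(s_*,\rho(s_*))$, with $Q=P_X$ if $s_*=0$. Its covariance $\Sigma$ has spectrum in $[c,C]$.

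For each $s>0$ we redefine the components relative to this fixed law. Let $J=B^{-1}+sI$, and take a singular value decomposition $sJ^{-1/2}\Sigma^{1/2}=O\Delta\tilde O^T$ with $\Delta=\operatorname{diag}(t_i)$. Put

$$\xi=\tilde O^T\Sigma^{-1/2}x,\qquad \zeta=\Delta\xi=sO^TJ^{-1/2}x,\qquad \eta=O^TJ^{1/2}y.$$

Choose $\theta$ so that the numbers $r_i=\log^+(t_i/\theta)$ sum to $nR$. Define $\rho_i\in(0,1)$ by $\rho_i/\sqrt{1-\rho_i}=\min(t_i,\theta)$, and put $\rho=\max\rho_i$ and $\Pi=\operatorname{diag}(\rho_i)$. By (5), at $s=s_*>0$ all these quantities may be taken to be the earlier ones. Let $\Gamma_0=0$ and

$$\Gamma_s(x)=\tfrac12\log\det(I+sB)+\tfrac s2x^T(I+sB)^{-1}x+\tfrac12\sum_i\big[\log(1-\rho_i)-\rho_i\xi_i^2\big].$$

Given a cell with $Q(\mathcal C)>0$, put $\mu=q1_{\mathcal C}/Q(\mathcal C)$. For a map $y(\cdot)$ that is $\mu$-almost everywhere the gradient of a strongly convex function, define

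$$\nu(x;y)=\log\frac{\mu(x)}{p_Y(y(x))\det\nabla y(x)} .$$

Here $\nabla y$ is the almost everywhere defined Hessian. The quantity $\nu$ is convex in the map $y$. Such maps are injective, so the area formula gives

$$\int_{\mathcal G}e^{-\nu}\mu\,dx\le P_Y(\mathcal M)\quad\text{whenever } \mathcal G\subseteq\mathcal C,\ y(\mathcal G)\subseteq\mathcal M. \tag{12}$$

**Lemma 7.** *For every $s>0$ there is such a map $y_s$ for which, $\mu$-almost everywhere,*

$$\nu(x;y_s)+\frac s2\|x-y_s(x)\|^2\le\Gamma_s(x)+\rho\log\frac{e^{-nR}}{Q(\mathcal C)}. \tag{13}$$

*Proof.* By the theorems of Brenier and McCann [15, Theorems 2.12 and 4.8], a gradient $b$ of a convex function carries the law of $\zeta$ under $\mu$ to $N(0,(I-\Pi)^{-1})$, and it satisfies the Jacobian equation almost everywhere. Put

$$v=(I-\Pi)^{1/2}b,\qquad \ell=-\tfrac12\|\xi\|^2-\sum_i\log t_i-\log Q(\mathcal C).$$

The Jacobian equation reads $\log\det\nabla b=\ell+\frac12\|v\|^2-\frac12\sum_i\log(1-\rho_i)$.

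Define $y_s$ by $\eta=\rho\Pi^{-1}\zeta+(1-\rho)b(\zeta)$. Since the coordinates satisfy $\zeta^T\eta=s\,x^Ty$, this map is the gradient of a strongly convex function of $x$. Completing the square, the left side of (13) equals

$$\ell+\tfrac12\log\det(I+sB)+\tfrac s2x^T(I+sB)^{-1}x+\tfrac12\|\eta-\zeta\|^2-\log\det\nabla_\zeta\eta .$$

For each $i$, either $\rho_i=\rho$ or $t_i=\rho_i/\sqrt{1-\rho_i}$. In both cases, by the Cauchy–Schwarz inequality,

$$(\eta_i-\zeta_i)^2=\frac{[(\rho-\rho_i)\xi_i+(1-\rho)v_i]^2}{1-\rho_i}\le(\rho-\rho_i)\xi_i^2+(1-\rho)v_i^2.$$

Concavity of $\log\det$ gives

$$\log\det\nabla_\zeta\eta\ge-\rho\sum_i\log\rho_i+(1-\rho)\log\det\nabla b.$$

When these bounds are substituted, the terms in $v$ cancel. The identity $\sum_i\log\frac{\rho_i}{t_i\sqrt{1-\rho_i}}=-nR$ then gives (13). ∎

The value of $s$ at which $y_s$ meets the similarity threshold depends on the cell. The next lemma shows that no value is worse than $s_*$.

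**Lemma 8.** *Let $s_1>s_*$ be an integer depending only on $L$, and let $\mathcal S=\{1/n,2/n,\dots,s_1\}$. With $Q$-probability at least $9/10$,*

$$\log\frac{q(x)}{p_X(x)}+\Gamma_s(x)-\frac{snD}2\le nE^++C\log n\quad\text{for all }s\in\mathcal S. \tag{14}$$

*Proof. Step 1: the value at $s_*$.* If $s=s_*>0$, integrating the weighted density over $y$ and using (7) gives

$$\frac{p_X(x)e^{-\frac s2x^T(I+sB)^{-1}x}}{\det(I+sB)^{1/2}}=\frac{q(x)\prod_i\sqrt{1+\rho_i}\,e^{-\rho_i\xi_i^2/2}}{\det(I+s(A+B))^{1/2}} .$$

Therefore

$$\log(q/p_X)+\Gamma_{s_*}\equiv n\Lambda(s_*). \tag{15}$$

This is also true if $s_*=0$.

*Step 2: the mean.* Let $G(s)=\mathbb E_Q\Gamma_s$. We claim that

$$G(s)-G(s_*)\le(s-s_*)\frac{nD}2-cn(s-s_*)^2,\qquad 0\le s\le s_1. \tag{16}$$

Let $\phi(t)=\min_{z>0}[\frac12(z-t)^2-\log z]$. Then $\phi(t_ie^{-r_i})=\frac12[1-\rho_i+\log(1-\rho_i)]$, so

$$G(s)=\tfrac12\log\det(I+sB)+\tfrac s2\operatorname{tr}\Sigma(I+sB)^{-1}+\sum_i\phi(t_ie^{-r_i})-\tfrac n2 .$$

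Fix $s>0$, and let primes refer to $s'=(1+\epsilon)s$, where $|\epsilon|<1$. Put $K=sO^TJ^{-1}O$ and $H=(I+\epsilon K)^{-1/2}$, noting that $0\prec K\prec I$. The $t_i'$ are the singular values of $(1+\epsilon)H\Delta$. Hence the $t_i'e^{-r_i'}$ are the singular values of $(1+\epsilon)H\Delta U$ for some $U$ with $\|U\|\le1$ and $|\det U|=e^{-nR}$. Multiplying $U$ on the right by an orthogonal matrix, we make it triangular with positive diagonal entries $e^{-a_i}$. Then $a_i\ge0$ and $\sum_ia_i=nR$.

Let $Z=H[(1+\epsilon)\Delta U+(I-\Pi)^{1/2}]$. By Mirsky's inequality [16], the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. Using the singular values of $Z$ in the definition of $\phi$, we get

$$\sum_i\phi(t_i'e^{-r_i'})\le\tfrac12\operatorname{tr}(I-\Pi)H^2-\log\det H-\sum_i\log\frac{(1+\epsilon)\rho_ie^{r_i-a_i}+1-\rho_i}{\sqrt{1-\rho_i}} .$$

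By the weighted arithmetic-geometric mean inequality, the $i$th numerator is at least $(1+\epsilon\rho_i)e^{\beta_i(r_i-a_i)}$, where $\beta_i=(1+\epsilon)\rho_i/(1+\epsilon\rho_i)$. The weight $\beta_i$ is maximal whenever $r_i>0$. Hence

$$\sum_i\beta_i(r_i-a_i)\ge(\max_i\beta_i)\sum_i(r_i-a_i)=0.$$

We also have $sO^T\Sigma O=K^{-1/2}\Delta^2K^{-1/2}$ and $O^T(I+s'B)^{-1}O=(I-K)H^2$. Together these give $G(s')-G(s)\le\chi(\epsilon)-\chi(0)$, where

$$\chi(\epsilon)=\log\frac{\det(I+\epsilon K)}{\det(I+\epsilon\Pi)}+\tfrac12\operatorname{tr}\big\{[I-\Pi+(1+\epsilon)\Delta^2K^{-1}(I-K)](I+\epsilon K)^{-1}\big\}.$$

Differentiate twice and use $t_i^2e^{-2r_i}=\rho_i^2/(1-\rho_i)$:

$$\begin{aligned}\chi''(0)&=\operatorname{tr}\big[\Pi^2-\Pi K^2-\Delta^2(I-K)^2\big]\\&=-\sum_i\frac{\rho_i}{1-\rho_i}\big[(K-\rho_iI)^2\big]_{ii}-\sum_it_i^2(1-e^{-2r_i})\big[(I-K)^2\big]_{ii}.\end{aligned}$$

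For $s\le s_1$ we have $t_i/s\in[c,C]$, $I-K\succeq cI$ and $r_i\le C$. Since $\sum_i r_i=nR$, it follows that $\chi''(0)\le-cns^2$.

For a smaller $c$, the continuous function $G(s)+cns^2$ is thus touched from above, at each interior point, by a smooth function with negative second derivative. After subtracting any affine function, it has no interior local minimum. So it is concave on $[0,s_1]$.

It remains to find the slope at $s_*$. If $s=s_*>0$, then

$$2\chi'(0)=\operatorname{tr}\big[\Delta^2K^{-1}+(\Delta^2+I+\Pi)K-2(\Delta^2+\Pi)\big].$$

We have $s\|x-y\|^2=\zeta^TK^{-1}\zeta+\eta^TK\eta-2\zeta^T\eta$. By (9) and Lemma 2, the trace therefore equals $2s_*n\Lambda'(s_*)=s_*nD$. So the touching function has slope $nD/2$ in $s$. If $s_*=0$, then $t_i/s\to\lambda_i$, and (10) gives $G'(0+)=nD_R/2\le nD/2$. In both cases (16) follows.

*Step 3: the fluctuations.* With $z=\Sigma^{-1/2}x$, we have $\Gamma_s-G(s)=\frac12(z^TS_sz-\operatorname{tr}S_s)$, where $S_0=0$ and

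$$S_s=s\Sigma^{1/2}(I+sB)^{-1}\Sigma^{1/2}-h\big(s\min(W_s,\theta/s)\big).$$

Here $W_s=(\Sigma^{1/2}J^{-1}\Sigma^{1/2})^{1/2}$, the function $h$ is the 1-Lipschitz inverse of $\rho\mapsto\rho/\sqrt{1-\rho}$, and scalar functions act on eigenvalues.

On $[0,s_1]$, the matrix $W_s$ has spectrum in $[c,C]$ and is $C$-Lipschitz in $s$. The level $\theta/s$ is also $C$-Lipschitz, since its logarithm moves no more than the logarithms of the eigenvalues of $W_s$ do. A Lipschitz scalar function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Thus $S=S_s-S_{s_*}$ satisfies $\|S\|_F\le C\sqrt n\,|s-s_*|$ and $\|S\|\le C$.

The Hanson–Wright inequality [17] gives $z^TSz-\operatorname{tr}S\le C(\|S\|_F\sqrt w+\|S\|w)$ with probability at least $1-2e^{-w}$. Take $w=2\log n$ and a union bound over $\mathcal S$. By (15) and (16), the left side of (14) is then at most

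$$nE^+-cn(s-s_*)^2+C\sqrt{n\log n}\,|s-s_*|+C\log n\le nE^++C\log n.\qquad∎$$

### D. Identification Exponents $E^+$ and $E^-$

**Theorem 1.** *Let $X\sim N(0,A)$ and $Y\sim N(0,B)$ be independent, and define $E^\pm$ by (2) and (3). For every $L\ge1$ there are $C$ and $n_0$ such that, under (4) and for $n\ge n_0$,*

$$n^{-C}e^{-nE^+}\le P_n(R,D)\le n^Ce^{-nE^+},$$

$$n^{-C}e^{-nE^-}\le1-P_n(R,D)\le e^{-nE^-}.$$

*The last inequality holds for all $n$, all $A,B\succ0$ and all $R,D>0$.*

*Proof.* Lemmas 4 and 5 give two of the four bounds. For the last inequality, apply Lemma 6 to each cell and its no-set. There are at most $e^{nR}$ cells, so their probabilities, raised to the power $1-a$, sum to at most $e^{anR}$. Summing over cells and optimizing over $s$ gives the bound.

It remains to bound $\Pr\{\text{maybe}\}$ from below for an arbitrary admissible scheme. Construct the maps $y_s$, $s\in\mathcal S$, in each cell, and write $d_s=\|x-y_s(x)\|^2$. Call $x$ *good* if the following hold:

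1. Its cell has $Q(\mathcal C)\ge e^{-nR}/10$.
2. $\|x\|^2\le10\operatorname{tr}\Sigma$.
3. $\nu(x;y_s)\ge-n$ for all $s\in\mathcal S$.
4. Inequalities (13) and (14) hold for all $s\in\mathcal S$.

Each condition fails with $Q$-probability at most $1/10$. For the third, this follows from (12) and Markov's inequality.

For good $x$, inequality (13) and $s(I+sB)^{-1}\preceq B^{-1}$ give

$$s\,d_s\le n\,[C_4+\log(1+sL)], \tag{17}$$

where $C_4$ does not depend on $s_1$. We choose $s_1$ so large that this forces $d_{s_1}\le nD$. Put $V(x;y)=\log(q(x)/p_X(x))+\nu(x;y)$. By (13) and (14),

$$V(x;y_s)\le nE^++C\log n+\tfrac s2(nD-d_s),\qquad s\in\mathcal S. \tag{18}$$

We claim that each good $x$ has a map $y$, from a list of at most $Cn^2$ maps, such that

$$\|x-y(x)\|^2\le nD,\qquad V(x;y)\le nE^++C\log n. \tag{19}$$

If $d_{1/n}\le nD$, take $y_{1/n}$. Otherwise there are consecutive $s<s'$ in $\mathcal S$ with $d_s>nD\ge d_{s'}$. Let $\alpha$ be the smallest element of $\{1/n,2/n,\dots,1\}$ for which $\bar d=(1-\alpha)d_s+\alpha d_{s'}\le nD$. Then $nD-\bar d\le d_s/n$. Take $y=(1-\alpha)y_s+\alpha y_{s'}$. By convexity, $\|x-y(x)\|^2\le\bar d$, and (18) gives

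$$V(x;y)\le nE^++C\log n+\frac{s\,d_s}{2n}+\frac D2 .$$

With (17), this proves (19).

One choice of $(s,\alpha)$ therefore serves a set $\mathcal G$ with $Q(\mathcal G)\ge cn^{-2}$. By admissibility, the corresponding map sends $\mathcal G\cap\mathcal C$ into $\mathcal M_{\mathcal C}$. By (12), the Cauchy–Schwarz inequality and (19),

$$P_X(\mathcal C)P_Y(\mathcal M_{\mathcal C})\ge\Big(\int_{\mathcal G\cap\mathcal C}\sqrt{q\mu}\;e^{-V/2}dx\Big)^2\ge n^{-C}e^{-nE^+}\frac{Q(\mathcal G\cap\mathcal C)^2}{Q(\mathcal C)} .$$

Finally, $\sum_{\mathcal C}Q(\mathcal G\cap\mathcal C)^2/Q(\mathcal C)\ge Q(\mathcal G)^2\ge cn^{-4}$. ∎

By (10), $E^+>0$ when $D<D_R$, and $E^->0$ when $D>D_R$. The constants in Theorem 1 are uniform across this threshold.

## IV. Identification Exponents of Gaussian Sources with Memory

Now let $X$ and $Y$ consist of $N$ samples of two independent zero-mean stationary Gaussian processes in $\mathbb R^M$, so that $n=MN$. Denote their spectral density matrices by $\Phi_X$ and $\Phi_Y$. Independent multivariate blocks correspond to constant spectral densities. For functions $f_1,\dots,f_M$, write

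$$\langle f\rangle=\frac1{2\pi M}\int_{-\pi}^{\pi}\sum_if_i(\omega)\,d\omega .$$

Let $\varphi_i(\omega)$, $\lambda_i(\omega)^2$ and $\gamma_i(\omega)^2$, with $\lambda_i,\gamma_i\ge0$, be the eigenvalues of

$$\Phi_X+\Phi_Y,\qquad \Phi_X\Phi_Y,\qquad s^2\Phi_X(I+s(\Phi_X+\Phi_Y))^{-1}\Phi_Y,$$

respectively. Let $\bar\varphi$ be the essential supremum of $\max_i\varphi_i$. Put $\Lambda_\infty(0)=0$, and for all other $s>-1/\bar\varphi$ put

$$\Lambda_\infty(s)=\tfrac12\langle\log(1+s\varphi)\rangle-\operatorname{sgn}(s)\langle\operatorname{arsinh}\min(\gamma,\tau)\rangle,\qquad\langle\log^+(\gamma/\tau)\rangle=R.$$

Define $E_\infty^\pm$ from $\Lambda_\infty$ as in (3).

**Theorem 2.** *Suppose that $\Phi_X$ and $\Phi_Y$ are essentially bounded, possibly singular, and that $\Phi_X\Phi_Y$ is not almost everywhere zero. For all $R,D>0$,*

$$\lim_{N\to\infty}-\frac1n\log P_n(R,D)=E^+_\infty,\qquad\lim_{N\to\infty}-\frac1n\log(1-P_n(R,D))=E^-_\infty .$$

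*The identification rate is zero for $0<D\le\langle\varphi\rangle-2\langle\lambda\rangle$ and infinite for $D\ge\langle\varphi\rangle$. In between, it is given by*

$$R^*_{\rm ID}=\langle\log^+(\lambda/\tau)\rangle,\qquad D=\langle\varphi\rangle-2\langle\min(\lambda,\tau)\rangle. \tag{20}$$

*Proof.* The covariances are block Toeplitz matrices, and $\|A+B\|\uparrow\bar\varphi$. We use Szegő's trace formula [18]: the normalized trace of a product of block Toeplitz matrices with bounded symbols tends to the normalized integral of the trace of the product of the symbols. This is immediate for trigonometric polynomials, and it extends to bounded symbols by Fejér approximation in $L^2$.

Fix $s>-1/\bar\varphi$, and approximate $(1+sz)^{-1}$ and $\log(1+sz)$ by polynomials on $[0,\bar\varphi]$. The trace formula shows that the first term of (2) converges. It also shows that the empirical law of the bounded numbers $\gamma_i^2$ converges to that of $\gamma_i(\omega)^2$. By convexity, the water-filling term is the minimum of the average of $\operatorname{arsinh}(\gamma e^{-r})$ over allocations $r\ge0$ with average $R$. It is therefore 1-Lipschitz in the $L^1$ distance between decreasing rearrangements of $\gamma$. Hence $\Lambda\to\Lambda_\infty$ pointwise.

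The suprema in (3) can be restricted to a bounded range of $s$. Since $\Lambda$ is nondecreasing, rounding $s$ upward by at most $h$ loses at most $hD/2$. The suprema are thus uniformly approximated on finite grids, and $E^\pm\to E^\pm_\infty$. If the spectral densities are bounded below by a positive multiple of $I$, Theorem 1 now gives both limits.

In general, add independent white Gaussian noise of variance $\epsilon$ to each process, and let $P_n^\epsilon$ refer to the noisy pair. A scheme for either pair can be converted into a scheme for the other. The new encoder samples the old data vector conditionally on its own. It sends the old signature if the two vectors are at distance less than $\sqrt n\,\epsilon^{1/4}$, and an erasure otherwise. The new decoder answers no when its query is at distance less than $\sqrt n\,\epsilon^{1/4}$ from the old no-set.

By the triangle inequality, the new scheme is admissible once $\sqrt D$ is lowered by $2\epsilon^{1/4}$. Its randomness can be fixed by averaging. With $\sqrt{D_\pm}=\sqrt D\pm2\epsilon^{1/4}$ and $\beta_n=2\Pr\{\chi_n^2\ge n/\sqrt\epsilon\}$, we obtain

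$$P_n^\epsilon(R+1/n,D_-)-\beta_n\le P_n(R,D)\le P_n^\epsilon(R-1/n,D_+)+\beta_n .$$

The rate shifts are negligible because $\Lambda$ is 1-Lipschitz in $R$. As $\epsilon\to0$, the exponent of $\beta_n$ tends to infinity. The exponents of the noisy pair at $D_\pm$ tend to the finite numbers $E^\pm_\infty$, by the same continuity and grid argument. This proves both limits.

As in (10), $\Lambda_\infty(s)=sD_R/2+o(s)$, where $D_R$ is the threshold paired with $R$ in (20). So $P_n\to0$ if $D<D_R$, and $P_n\to1$ if $D>D_R$. As $R$ runs over $(0,\infty)$, the threshold $D_R$ increases continuously and strictly from $\langle\varphi\rangle-2\langle\lambda\rangle$ to $\langle\varphi\rangle$. The formula for $R^*_{\rm ID}$ follows. ∎

**Example 1.** Take unit-variance Gauss–Markov data and queries with correlation coefficients $a,b\in(-1,1)$. Then $\lambda=\sqrt{\Phi_X\Phi_Y}$ and $\langle\log\lambda\rangle=\frac12\log[(1-a^2)(1-b^2)]$. For $2-2\min\lambda<D<2$, all frequencies are active, and

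$$R^*_{\rm ID}(D)=\log\frac{2\sqrt{(1-a^2)(1-b^2)}}{2-D}.$$

## V. Comparisons

When $\Phi_X=\Phi_Y$, formula (20) reduces to (1) and to its spectral version in [6]. The derivation in [6] combines component tests by a logical AND. Such a rule can reject a similar pair when one component exceeds its share of the threshold, and the derivation does not bound schemes of other forms. For this reason we have not relied on it. Theorem 2 proves both formulas over all admissible schemes and gives the exact exponent on each side.

When $A=B=I$, formula (2) becomes

$$\Lambda(s)=\log\big(\sqrt{1+2s+s^2e^{-2R}}-se^{-R}\big),\qquad s>-\tfrac12 .$$

Here $E^+$ is a one-parameter form of the exponent found in [3]. Negative values of $s$ in the same expression give the strong converse exponent.

## VI. Conclusions

For independent zero-mean Gaussian data and queries, the function $\Lambda$ determines the identification rate, the error exponent and the strong converse exponent. Under (4), it determines the optimal probabilities of both answers up to polynomial factors. We have not identified the exact powers of $n$ in these factors. For spectral densities that are not bounded away from zero, we obtain the exponents only.
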